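\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{A Short Proof that Leave and Share is Truthful\\
and Stable under Complete Components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A house exchange on a social network grows only if its participants invite
their neighbors, who may then compete with them. The Leave and Share (LS)
mechanism of Yang, Zhai, Zhao, Song and Li removes this conflict. Their main
theorem says that, for strict preferences on any network, LS is individually
rational, incentive compatible and stable under complete components. We give a
short, self-contained proof. It rests on one elementary lemma about two lists
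of disjoint cycles, which disposes of false preferences, withheld invitations
and blocking coalitions alike. The same proof shows that no group can misreport
so that all its members strictly gain. Throughout, ties in the mechanism's
ordering are broken independently of the reports, and stability concerns the
agents whom invitations can reach.
\end{abstract}

\section{Introduction}

When a market spreads by invitation, each participant has some control over who
else takes part. In one-sided matching she may have a reason to use it, since a
friend whom she invites can take the item that she wanted. For this reason Top
Trading Cycle (TTC), which is truthful in a fixed market~\cite{SS74,Roth82}, can
be manipulated on a network~\cite{KWTY21}.

Yang et al.~\cite{YZZSL22} answered this with Leave and Share (LS). It finds
trading cycles by following the agents' choices with a stack, and after each
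round it introduces the neighbors of the departed agents to one another. Their
main result (Theorems 4--6 there) is that LS is individually rational (IR),
incentive compatible (IC) and stable under complete components (Stable-CC).

The difficult part is IC. One misreport can change which cycles form and in what
order, and each change can cause further ones. Our proof does not trace these
changes. It lists the cycles of the manipulator's round in the truthful run and
in the manipulated run, and picks an \emph{earliest} pair that overlap without
being equal. At an agent where these two cycles part, both successors are still
in the market in both runs. An agent with an unchanged report would choose
between them in the same way twice. So this agent is the manipulator, and she
prefers her truthful choice. The contributions are as follows.

\begin{itemize}
\item We prove that LS is IR, IC and Stable-CC on every network, for strict
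preferences and report-independent tie-breaking, with blocking coalitions drawn
from the reachable agents. No result about TTC or LS is assumed.
\item One comparison covers both kinds of misreport, and the lemma behind it
also gives stability.
\item Under the same assumptions, the argument rules out joint misreports that
strictly benefit every member of a group.
\end{itemize}

\subsection{Related Work}

Kawasaki et al.~\cite{KWTY21} introduced housing markets with strategic
invitations and gave a truthful mechanism for trees. The model, the mechanism
and the three theorems below are due to Yang et al.~\cite{YZZSL22}, whose proof
is the closest to ours. It first treats false preferences, by asking whether the
manipulator can cause a cycle that breaks another one. It then reduces withheld
invitations to false preferences, and argues stability separately. We keep two
of its ideas: a report has no effect before its author enters the stack, and one
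should look at an agent where two overlapping cycles part. That both items are
still available to this agent is asserted there without an argument, and it does
not hold for arbitrary overlapping cycles. Our minimal choice of the pair
supplies this fact and makes the reduction unnecessary. Song, Yang and
Zhao~\cite{SYZ25} present LS again alongside a mechanism with an optimality
guarantee. Their proofs are in an appendix that we have not consulted.

Another route would be to encode a round of LS as a classical housing market and
appeal to the truthfulness of TTC~\cite{Roth82}, which moves the work into that
theorem. Gonczarowski, Heffetz and Thomas~\cite{GHT22} derive it briefly from
the fact that the outcome of TTC does not depend on the order in which cycles
are removed, and Kawase~\cite{Kaw26} uses order independence for a
generalization of TTC. Our proof needs no encoding, no order independence and no
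rescheduled run. Its application to stability is a form of the classical
argument that examines the first trading cycle to meet a
coalition~\cite{SS74,RP77}. Group incentives in the classical market go back to
Bird~\cite{Bird84}.

\section{The Model}

The agents form a finite set $N$, the vertex set of an undirected graph. Agent
$i$ owns an item $h_i$. Her type $\theta_i=(\succ_i,r_i)$ consists of a strict
preference over all items and her set of neighbors. She may report any
$\theta_i'=(\succ_i',r_i')$ with $\succ_i'$ strict and $r_i'\subseteq r_i$.

A report profile $\theta'$ defines a directed graph $G(\theta')$ with an arc
from $i$ to each member of $r_i'$. A fixed set $N_0\subseteq N$ starts the
market. An agent is \emph{qualified} if she can be reached from $N_0$ in
$G(\theta')$. A \emph{diffusion mechanism} $\pi$ gives the agents distinct items
$\pi_i(\theta')$. Unqualified agents keep their own items, and their reports are
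ignored.

\begin{definition}[IR and IC]
A mechanism $\pi$ is \emph{IR} if $\pi_i(\theta_i,\theta'_{-i})\succeq_i h_i$,
and \emph{IC} if
$\pi_i(\theta_i,\theta'_{-i})\succeq_i\pi_i(\theta_i',\theta'_{-i})$, for every
agent $i$, type $\theta_i$, report $\theta_i'$ and reports $\theta'_{-i}$ of the
others.
\end{definition}

\begin{definition}[Stable-CC]
A set $S$ of agents \emph{blocks} $\pi(\theta)$ if its members can redistribute
their own items, giving $z_j$ to $j$, so that $z_j\succeq_j\pi_j(\theta)$ for
all $j\in S$, strictly for at least one. A mechanism is \emph{Stable-CC} if, at
every truthful profile $\theta$, no set of pairwise adjacent qualified agents
blocks $\pi(\theta)$.
\end{definition}

The word ``qualified'' is implicit in~\cite{YZZSL22}. It excludes nobody when
the whole network is reachable from $N_0$. Otherwise it is needed, because two
unreachable neighbors who prefer each other's items block every diffusion
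mechanism.

\section{The Mechanism}

\begin{definition}[Ordering]
The ordering $\mathcal P$ lists the qualified agents by increasing distance from
$N_0$ in $G(\theta')$. Ties are broken by an arbitrary priority order on $N$
that does not depend on the reports.
\end{definition}

Drawing the priority order at random gives the random tie-breaking
of~\cite{YZZSL22}. All results below hold for every draw.

An agent \emph{remains} until she leaves in a trading cycle. Her \emph{favorite}
in a set of agents is the one whose item comes first in her reported preference.

\begin{framed}
\noindent\textbf{Leave and Share}~\cite{YZZSL22}

\smallskip\noindent
Give each agent $j$ the contact set $L_j=r_j'$. While some qualified agent
remains, run the following \emph{round}.
\begin{enumerate}
\item \textbf{Start.} The \emph{root} $b$ is the first remaining agent in
$\mathcal P$. For this round, fix the option sets $R_j=L_j\cup\{j,b\}$. Push $b$
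onto an empty stack.
\item \textbf{Leave.} Repeat until the stack is empty. The top agent $j$ points
to her favorite $k$ among the remaining members of $R_j$. If $k$ is not on the
stack, push $k$. Otherwise the agents from $k$ up to $j$ form a \emph{trading
cycle}. Each receives the item of her successor, the agent to whom she last
pointed, and they are all popped and leave.
\item \textbf{Share.} Let $X$ consist of the remaining agents who belong to
$L_k$ for some $k$ who left in this round. Replace $L_j$ by $L_j\cup X$ for each
$j\in X$.
\end{enumerate}
\end{framed}

The description in~\cite{YZZSL22} deletes departed agents from neighbor sets. We
keep them in the sets and let nobody point to them. Contact sets of qualified
agents contain only qualified agents, so the unqualified are never pushed and
keep their items. Every iteration of step 2 pushes or pops, and nobody is pushed
twice. Hence LS terminates, and each qualified agent leaves in the round in
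which she is pushed.

During a round, $R_j$ is fixed and the set of remaining agents only shrinks. A
favorite therefore stays a favorite for as long as she remains, which gives
\begin{equation}\label{eq:fav}
\text{just before $j$ leaves, her successor is her favorite remaining member of
$R_j$.}\tag{$*$}
\end{equation}

\section{Properties of Leave and Share}

We begin with the lemma. Cycles are directed, may be loops, and are called
disjoint if they share no agent.

\begin{lemma}\label{lem:fork}
Let $C_1,C_2,\dots$ and $D_1,D_2,\dots$ be two finite lists, each consisting of
pairwise disjoint cycles. Suppose that some agent occurs in both lists with
different successors. Then there are $p,q$ and an agent $j$ with different
successors on $C_p$ and $D_q$, such that $D_q$ is disjoint from
$C_1,\dots,C_{p-1}$ and $C_p$ is disjoint from $D_1,\dots,D_{q-1}$.
\end{lemma}

\begin{proof}
Among the pairs $C_p,D_q$ that meet but are not the same directed cycle, take
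one with $p+q$ least. If $D_q$ met some $C_s$ with $s<p$, minimality would give
$D_q=C_s$, which is disjoint from $C_p$, a contradiction. Symmetrically, $C_p$
meets no $D_s$ with $s<q$. Now start at a common agent and follow both cycles.
As they are not the same cycle, they part at some agent $j$.
\end{proof}

\begin{theorem}\label{thm:ir}
LS is IR under every tie-breaking priority.
\end{theorem}

\begin{proof}
Since $i\in R_i$, property \eqref{eq:fav} gives a truthful qualified agent $i$
an item at least as good as $h_i$. An unqualified agent keeps $h_i$.
\end{proof}

\begin{theorem}\label{thm:ic}
LS is IC under every tie-breaking priority.
\end{theorem}

\begin{proof}
Fix the reports of all agents but $i$. Compare the \emph{first run}, in which
$i$ reports $(\succ_i,r_i)$, with the \emph{second run}, in which she reports
any $(\succ_i',r_i')$.

\smallskip\noindent\textbf{Before $i$ is pushed.}
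In either run, a shortest path from $N_0$ to an agent no farther away than $i$
uses no arc out of $i$, so it is also a path in the other run. Thus either $i$
is unqualified in both runs and keeps $h_i$, or the two orderings agree up to
and including $i$. Assume the latter. Until $i$ is pushed, every root comes from
this common part of the ordering, and neither her preference nor her contact set
is used to choose a pointer or a set $X$. So the runs make the same pushes, pops
and sets $X$, and they push $i$ in the same round. That round starts with the
same remaining agents and the same root in both runs. Its option sets, $R_j$ in
the first run and $R_j'$ in the second, satisfy
\[
R_j'=R_j\quad(j\ne i),\qquad R_i'\subseteq R_i .
\]

\noindent\textbf{The round in which $i$ leaves.}
List the trading cycles of this round in order of departure, as $C_1,C_2,\dots$
in the first run and $D_1,D_2,\dots$ in the second. Agent $i$ occurs in both
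lists, and we may assume that she receives different items. Take $p,q,j$ from
Lemma~\ref{lem:fork}, and let $x\neq y$ be the successors of $j$ on $C_p$ and
$D_q$ respectively.

In the first run, $y$ remains just before $C_p$ leaves, by the lemma, and
$y\in R_j'\subseteq R_j$. By \eqref{eq:fav}, the report of $j$ in the first run
ranks $h_x$ above $h_y$. If $j\ne i$, then $x\in R_j=R_j'$, and $x$ remains in
the second run just before $D_q$ leaves. By \eqref{eq:fav} the same report then
ranks $h_y$ above $h_x$, which is absurd. Hence $j=i$, and
\[
\pi_i(\theta_i,\theta'_{-i})=h_x\succ_i h_y=\pi_i(\theta_i',\theta'_{-i}).
\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:st}
LS is Stable-CC under every tie-breaking priority: no set of pairwise adjacent
qualified agents blocks its truthful outcome.
\end{theorem}

\begin{proof}
Suppose that such a set $S$ blocks through $z$. Let $C_1,C_2,\dots$ be all
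trading cycles of the run, in order of departure. Let $D_1,D_2,\dots$ be the
cycles of the permutation of $S$ that sends $j$ to the owner of $z_j$. A member
who strictly gains has different successors in the two lists. So
Lemma~\ref{lem:fork} gives $j\in S$ with $z_j\ne\pi_j(\theta)$ such that the
owner $y$ of $z_j$ remains just before $j$ leaves. Contact sets never shrink, so
$y\in S\subseteq r_j\cup\{j\}\subseteq R_j$. By \eqref{eq:fav},
$\pi_j(\theta)\succ_j z_j$, a contradiction.
\end{proof}

This completes the proof of the main theorem of~\cite{YZZSL22}. Two agents are
enough to show why the pair of cycles must be chosen with care. Let $1$ and $2$
be neighbors who prefer each other's items, with $N_0=\{1\}$. The truthful run
has the single cycle $C_1=(1\,2)$. If agent $2$ ranks her own item first, the
cycles are $D_1=(2)$ and $D_2=(1)$. The pair $C_1,D_2$ parts at the truthful
agent $1$, whose choice changes only because $h_2$ is gone. The minimal pair
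$C_1,D_1$ parts at the manipulator.

The proof of Theorem~\ref{thm:ic} extends directly to groups.

\begin{corollary}
Fix a tie-breaking priority, a nonempty set $T\subseteq N$ and the reports
outside $T$. In LS, no joint misreport by $T$ makes every member strictly better
off than when all of $T$ report truthfully.
\end{corollary}

\begin{proof}
A shortest path from $N_0$ to an agent no farther away than the nearest member
of $T$ uses no arc out of a member of $T$. So either all of $T$ are unqualified
in both runs and nobody in $T$ gains, or the orderings agree up to and including
their first member of $T$. In the latter case the runs agree, as before, until
some $i\in T$ is first pushed. In that round $R_j'=R_j$ for $j\notin T$ and
$R_j'\subseteq R_j$ for $j\in T$. If $i$ receives the same item in both runs,
she does not gain. Otherwise the second part of the proof of
Theorem~\ref{thm:ic}, with ``$j\notin T$'' in place of ``$j\neq i$'', gives a
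member $j\in T$ who is strictly worse off in the second run.
\end{proof}

\section{Conclusion}

Truthfulness and stability under complete components of LS both follow from
examining an earliest pair of distinct overlapping cycles. The proof uses little
about the sharing step. Sharing adds only qualified contacts, removes none, and
what it adds is determined by the agents who have already left and their contact
sets. Any other sharing rule with these features has the same guarantees, which
may help in the search for more efficient variants.

\end{document}
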